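# A one-threshold proof of the scaling laws for the multilinear model of multitask sparse parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Nam, Fonseca, Lee, Mingard and Louis proved scaling laws in training time, data size, model size and compute for a solvable model of skill emergence. Their proof treats large data and large time by separate approximations. We give a shorter proof based on one exact identity: the expected loss is the expected mass of the power-law tail beyond a single random threshold. The threshold is a uniform order statistic with a random index. One integral test then gives a formula valid for all values of the resources, from which all four laws follow with their prefactors and error bounds. The hypotheses also weaken. The time law needs only $D/T\to\infty$ in place of $D\gg T^3$, and the data law needs only $T/D\to\infty$.

## 1 Introduction

*Emergence*, the abrupt appearance of a new skill [1], coexists in large models with a loss that falls as a smooth power law [2]. Hutter [3] and Michaud et al. [4] explain such power laws by a simple picture. Skills have power-law frequencies, the frequent ones are learned first, and the loss is the mass of the skills beyond a cutoff.

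Nam et al. [5] replaced this picture by a model trained with gradient flow, and proved its scaling laws in time ($T$), data ($D$), parameters ($N$) and compute ($C$). Their model has no sharp cutoff, because each skill is learned gradually and is sampled a random number of times. To control these effects, their proof [5, Appendix J] passes through four lemmas and seven propositions. It uses the Berry–Esseen inequality, derivative bounds for the learning curve, three Riemann-sum approximations, and asymptotics of the incomplete gamma function.

In this paper, we show that the cutoff picture is exact in expectation once the cutoff is allowed to be random. None of those tools is then needed. The contributions are the following.

1. *An exact threshold.* Gradual learning and sampling noise are both absorbed into one random variable $V$, common to all skills (Section 3).
2. *One formula for the loss.* A single sum is compared with an integral. The result holds for every $T,D,N$ and has an explicit error (Theorem 1).
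3. *Scaling laws.* This formula and Markov's inequality yield the scaling theorems of [5], including prefactors, error terms and unequal initializations, under weaker conditions (Section 4).

Beyond calculus and elementary probability, the proof uses only the mean and variance of a uniform order statistic.

## 2 Setup

We use the setting of [5]. The notation is collected in Appendix A.

**Multitask sparse parity problem.** An input consists of a skill index $I\in\{1,\dots,n_s\}$ and an independent uniform bit string $X$. For a fixed $\alpha>0$,

$$
\mathbf P(I=k)=p_k=Ak^{-(\alpha+1)},\qquad A^{-1}=\sum_{k\le n_s}k^{-(\alpha+1)} .
$$

We allow $2\le n_s\le\infty$. Write $\theta=\alpha/(\alpha+1)$ and $\zeta=\zeta(\alpha+1)$. Then

$$
A<1,\qquad 0\le A\zeta-1=A\sum_{k>n_s}k^{-(\alpha+1)}\le n_s^{-\alpha}/\alpha. \tag{1}
$$

**Skill functions and target.** The function $g_k(i,x)$ is a $\pm1$-valued parity of $x$ when $i=k$, and is zero otherwise. The target is $f^*=S\sum_k g_k$, with $S>0$.

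**MSE loss.** The test loss of $f$ is $\mathcal L=\frac12\mathbf E_{I,X}(f^*-f)^2$. The training set has $D$ independent samples, of which $d_k\sim\mathrm{Bin}(D,p_k)$ belong to skill $k$. We write $\mathbf E\mathcal L$ for the average over training sets.

## 3 Multilinear model

The model is $f=\sum_{k\le N}a_kb_kg_k$, with $1\le N\le n_s$ and $N$ finite. It starts from $a_k=b_k$, with $r_k=a_kb_k\in(0,S)$. It follows gradient flow on the empirical loss, with learning rate $\eta$, for a time $T>0$. Put $\tau=\eta ST$. Solving the flow (Appendix B) gives

$$
\mathcal L=\frac{S^2}{2}\Big[\sum_{k\le N}p_k\,G_{r_k}\!\Big(\frac{\tau d_k}{D}\Big)+Q(N)\Big], \tag{2}
$$

where

$$
G_r(u)=\Big(1+\frac{r}{S-r}e^{2u}\Big)^{-2},\qquad Q(x)=\sum_{x<k\le n_s}p_k .
$$

The function $G_r(u)$ takes values in $(0,1)$ and decreases in both $u$ and $r$.

**The threshold.** We read the learning curve as a survival function. Let $W\ge0$ be a random variable with

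$$
\mathbf P(W>u)=G_r(u)\qquad(u\ge0).
$$

Independently, let $U_{(1)}\le\dots\le U_{(D)}$ be the order statistics of $D$ independent uniform points in $(0,1)$. Set $U_{(0)}=0$, and set $U_{(j)}=j/(D+1)$ for $j>D$. Define

$$
\boxed{\,J=\lceil DW/\tau\rceil,\qquad V=U_{(J)}.\,} \tag{3}
$$

Informally, $W$ is the amount of training a skill needs, and $J$ is the number of samples that supply it. The threshold $V$ is the lowest frequency at which a skill receives $J$ samples.

## 4 Scaling laws

The whole proof rests on the following statement.

**Theorem 1 (Threshold formula).** *Let $r_k=r$ for all $k$, and put $K=\min\{N,(A/V)^{1/(\alpha+1)}\}$, with $K=N$ when $V=0$. For all $T,D,N,n_s$,*

$$
\mathbf E\mathcal L=\frac{S^2}{2}\,\mathbf E\,Q(K), \tag{4}
$$

*and*

$$
\boxed{\ \Big|\mathbf E\mathcal L-\frac{S^2}{2\alpha}\Big(A^{1-\theta}\,\mathbf E\max\{p_N,V\}^{\theta}-An_s^{-\alpha}\Big)\Big|\le\frac{S^2}{2}\,(p_N+\mathbf EV).\ } \tag{5}
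$$

*Proof.* See Appendix C.1.

Each bottleneck corresponds to one way of evaluating the maximum in (5).

1. When parameters are scarce, $p_N$ dominates $V$.
2. When time is scarce, $J$ is large, the order statistic concentrates, and $V\approx W/\tau$.
3. When data are scarce, $J$ is almost always $0$ or $1$, and $V\approx U_{(1)}\mathbf 1_{W>0}$.

Table 1 lists the resulting laws. Appendix C proves them with error terms, and Appendix C.5 matches them to the statements of [5].

**Table 1: Scaling laws.** Here $r_k=r$, $n_s/N\to\infty$, the bottleneck resource tends to infinity, and $C=NT$. The last column gives the condition relating $T$ and $D$ in [5].

| Bottleneck | Conditions | Leading term of $\mathbf E\mathcal L$ | Statement | Condition in [5] |
|---|---|---|---|---|
| Time | $T=o(D)$, $T=o(N^{\alpha+1})$ | $\frac{S^2\zeta^{\theta-1}}{2\alpha}\mathbf E[W^\theta]\,\tau^{-\theta}$ | Thm. 4 | $D\gg NT^2,T^3$ |
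| Data | $D=o(T)$, $D=o(N^{\alpha+1})$ | $\frac{(S-r)^2\zeta^{\theta-1}}{2(\alpha+1)}\Gamma(\theta)\,D^{-\theta}$ | Thm. 5 | $T\gg D(\log D)^{1+\epsilon}$ |
| Parameter | $N^{\alpha+1}=o(\min\{T,D\})$ | $\frac{S^2}{2\alpha\zeta}N^{-\alpha}$ | Thm. 2 | either $D\gg T^3$ or $T\gg D(\log D)^{1+\epsilon}$ |
| Compute | $T=o(D)$, $N^{\alpha+1}/T\to$ const. $>0$ | const. $\cdot\,C^{-\alpha/(\alpha+2)}$ | Cor. 2 | $D\gg T^3$ |

## 5 Discussion and conclusion

The time and data laws share the exponent $\theta$ because both describe the $\theta$-th moment of the same threshold. Their prefactors differ because the threshold has different limiting distributions in the two regimes. Sampling noise never has to be estimated skill by skill, which is why the large gaps between $T$ and $D$ disappear.

The identity (4) uses only that the learning curve decreases from a value at most one to zero. It does rely on the decoupling of skills. It says nothing about the neural network experiments or the extended models in [5].

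## 6 Related works

The model, the scaling laws and their prefactors are due to Nam et al. [5]. The solution of the flow goes back to Saxe et al. [6]. Hutter [3] obtained the data law for a memorizing learner by comparing a sum with an integral, and Michaud et al. [4] derived exponents from a deterministic cutoff.

The closest later work we know is that of Zou et al. [8]. In an abstract model of pattern learning, they reduce the loss, up to constants, to the tail beyond a deterministic frontier. They also consider a fixed required number of samples, compute a prefactor for self-similar learning curves, and state a maximum-of-bottlenecks principle of the form of Corollary 1. Making the frontier random turns that reduction into an equality, which retains the constants and handles finite $T$ and finite $D$ together. Kunstner and Bach [9] derive time laws for a linear bigram model through integral approximations. Wang et al. [10] relate smooth loss curves to the distribution of learning times.

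At $T=\infty$, the loss is essentially the missing mass of an urn scheme, whose power-law asymptotics are classical [11, 12]. Ohannessian and Dahleh [13] bound the missing mass by the mass below a fixed frequency (see also [14]), and our lower bound follows that idea. The duality between binomial counts and order statistics is also classical [7]. What we add is the randomly indexed threshold (3) and the derivation of the laws from it.

## References

[1] J. Wei et al. Emergent abilities of large language models. arXiv:2206.07682, 2022.

[2] J. Kaplan et al. Scaling laws for neural language models. arXiv:2001.08361, 2020.

[3] M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.

[4] E. Michaud, Z. Liu, U. Girit and M. Tegmark. The quantization model of neural scaling. *NeurIPS*, 2023.

[5] Y. Nam, N. Fonseca, S. H. Lee, C. Mingard and A. A. Louis. An exactly solvable model for emergence and scaling laws in the multitask sparse parity problem. *NeurIPS*, 2024. arXiv:2404.17563.

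[6] A. M. Saxe, J. L. McClelland and S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *ICLR*, 2014.

[7] H. A. David and H. N. Nagaraja. *Order Statistics*. Third edition, Wiley, 2003.

[8] J. Zou, Z. Gong, Y. Su, H. Tang and Y. Liu. Effective frontiers: a unification of neural scaling laws. arXiv:2602.02593, 2026.

[9] F. Kunstner and F. Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. arXiv:2505.19227, 2025.

[10] P. Wang, Z. Hu, P. Yang, F. Guo and D. Zhang. Smooth scaling laws hide stepwise token learning. arXiv:2606.29858, 2026.

[11] S. Karlin. Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* 17, 1967.

[12] A. Gnedin, B. Hansen and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probability Surveys* 4, 2007.

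[13] M. I. Ohannessian and M. A. Dahleh. Distribution-dependent performance of the Good–Turing estimator for the missing mass. *MTNS*, 2010.

[14] G. Decrouez, M. Grabchak and Q. Paris. Finite sample properties of the mean occupancy counts and probabilities. arXiv:1601.06537, 2016.

## A Glossary

| Symbol | Meaning |
|---|---|
| $T,D,N,C$ | time, samples, basis functions, compute $NT$ |
| $\tau,\theta,\zeta$ | $\eta ST$, $\alpha/(\alpha+1)$, $\zeta(\alpha+1)$ |
| $p_k,d_k,r_k$ | frequency, sample count and initial strength of skill $k$ |
| $G_r,Q$ | learning curve and tail mass, see (2) |
| $W,J,V$ | required training, required samples and threshold, see (3) |
| $\ell,\varepsilon$ | $\ell=1+\log(S/r)$ and $\varepsilon=\ell/\tau+1/D$ |
| $\Gamma(\theta,x)$ | $\int_x^\infty y^{\theta-1}e^{-y}\,dy$ |

## B Derivation of the multilinear model

**Lemma 1.** *The test loss at time $T$ is given by (2).*

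*Proof.* The $g_k$ have disjoint supports. So the empirical loss is $\frac12\sum_{k\le N}(d_k/D)(S-a_kb_k)^2$ plus a constant, and the test loss is $\frac12\sum_{k\le N}p_k(S-a_kb_k)^2+\frac{S^2}2Q(N)$.

By symmetry and uniqueness of the flow, $a_k=b_k$ at all times. Hence $R=a_kb_k$ satisfies $\dot R=2\eta(d_k/D)R(S-R)$. The ratio $R/(S-R)$ therefore equals $\frac{r_k}{S-r_k}e^{2\tau d_k/D}$ at time $T$, which gives $(S-R)^2=S^2G_{r_k}(\tau d_k/D)$. ∎

## C Rigorous derivation of the scaling laws

In limits, $\alpha,\eta,S$ and the bounds on the initialization are fixed. Constants in $O(\cdot)$ in Theorems 2 and 5 depend only on $\alpha$.

### C.1 The threshold formula

For $1\le j\le D$, the variable $U_{(j)}$ has the $\mathrm{Beta}(j,D+1-j)$ distribution, with mean $\frac j{D+1}$ and variance $\frac{j(D+1-j)}{(D+1)^2(D+2)}$ [7]. With our conventions for the other indices,

$$
\mathbf E[V\mid W]=\frac J{D+1},\qquad \operatorname{Var}(V\mid W)\le\frac J{D^2}. \tag{6}
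$$

Integrating $G_r(u)\le\min\{1,(S/r)^2e^{-4u}\}$ gives $\mathbf EW\le\frac12\log(S/r)+\frac14\le\ell$. Since $J\le DW/\tau+1$,

$$
\mathbf EV\le\mathbf EJ/D\le\varepsilon. \tag{7}
$$

**Lemma 2 (Integral test).** *For real $0<x\le n_s$,*

$$
\Big|Q(x)-\frac A\alpha\,(x^{-\alpha}-n_s^{-\alpha})\Big|\le Ax^{-(\alpha+1)}.
$$

*Proof.* The case $x=n_s$ is trivial. Otherwise put $h(t)=At^{-(\alpha+1)}$ and $m=\lfloor x\rfloor+1\le n_s$. Since $h$ decreases, $\int_m^{n_s}h\le Q(x)\le h(x)+\int_m^{n_s}h$ and $0\le\int_x^mh\le h(x)$. ∎

**Proof of Theorem 1.** Fix $k\le N$. The number $B$ of uniform points in $(0,p_k]$ has the same law as $d_k$ and is independent of $W$. Moreover,

$$
W>\tau B/D\iff J>B\iff V>p_k .
$$

The first equivalence holds because $B$ is an integer. For $1\le J\le D$, the second is the definition of an order statistic. Both of its sides are false when $J=0$, and both are true when $J>D$. Taking probabilities,

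$$
\mathbf E\,G_r(\tau d_k/D)=\mathbf P(V>p_k).
$$

Substitute this into (2). Since $k>K$ exactly when $k>N$ or $p_k<V$, we obtain (4).

Now apply Lemma 2 at $x=K$ and take expectations. The identities

$$
AK^{-(\alpha+1)}=\max\{p_N,V\},\qquad AK^{-\alpha}=A^{1-\theta}\max\{p_N,V\}^\theta
$$

give (5). ∎

### C.2 The parameter law and the order of the loss

**Theorem 2 (Parameter scaling law and upper bound).** *If $r\le r_k<S$ for all $k$, then for all $T,D,N,n_s$,*

$$
\mathbf E\mathcal L=\frac{S^2\,(1-(N/n_s)^\alpha)}{2\alpha\zeta}N^{-\alpha}+O\Big(S^2\big[N^{-\min(\alpha+1,2\alpha)}+(\ell/\tau)^\theta+D^{-\theta}\big]\Big).
$$

*Proof.* We may assume $\varepsilon\le1$, since the loss and the main term are $O(S^2)$. Put $M=\frac{S^2A}{2\alpha}(N^{-\alpha}-n_s^{-\alpha})$. By (2) and Lemma 2, $\mathbf E\mathcal L\ge M-S^2p_N/2$.

Lowering every $r_k$ to $r$ increases the loss, so (5) gives an upper bound. By Jensen's inequality and (7),

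$$
\mathbf E\max\{p_N,V\}^\theta\le p_N^\theta+\mathbf EV^\theta\le p_N^\theta+\varepsilon^\theta .
$$

Hence $\mathbf E\mathcal L=M+O(S^2[p_N+\varepsilon^\theta])$. By (1) and $n_s\ge N$, replacing $A$ by $1/\zeta$ in $M$ costs $O(S^2N^{-2\alpha})$. ∎

**Theorem 3 (Lower bound).** *Let $0<r_k\le\bar r<S$ and $N,T,D\to\infty$. Suppose that $n_s\ge2N$ or $n_s^{\alpha+1}\ge8\tau/\zeta$. Then eventually*

$$
\mathbf E\mathcal L\ge\kappa S^2\max\{N^{-\alpha},\tau^{-\theta},D^{-\theta}\},
$$

*where $\kappa>0$ depends only on $\alpha$ and $\bar r/S$.*

*Proof.* Put $t=\min\{\tau,D\}$ and $x=\min\{N,(4At)^{1/(\alpha+1)}\}$. If $x<k\le N$, then $p_k<1/(4t)$. Markov's inequality, applied to the events $d_k>D/(2\tau)$ and $d_k\ge1$, gives

$$
\mathbf P(\tau d_k/D>1/2)\le\min\{2\tau p_k,\,Dp_k\}\le1/2 .
$$

So (2) yields $\mathbf E\mathcal L\ge\frac{S^2}4G_{\bar r}(1/2)\,Q(x)$.

Since $A\zeta\to1$, either hypothesis on $n_s$ eventually gives $(x/n_s)^{\alpha+1}\le3/4$. As $x\to\infty$, Lemma 2 then gives $Q(x)\ge c_\alpha x^{-\alpha}$ with $c_\alpha>0$. Finally, $x^{-\alpha}\ge4^{-\theta}\max\{N^{-\alpha},t^{-\theta}\}$. ∎

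**Corollary 1 (Joint law).** *If $0<r\le r_k\le\bar r<S$, $n_s\ge2N$ and $N,T,D\to\infty$, then*

$$
\mathbf E\mathcal L=\Theta\big(\max\{N^{-\alpha},T^{-\theta},D^{-\theta}\}\big).
$$

*Proof.* Combine Theorems 2 and 3. ∎

### C.3 The constants for time and compute

For a random variable $Z\ge0$ and $u\ge0$, Fubini's theorem gives

$$
\mathbf E\max\{u,Z\}^\theta=u^\theta+\theta\int_u^\infty v^{\theta-1}\,\mathbf P(Z>v)\,dv. \tag{8}
$$

**Theorem 4 (Time scaling law).** *Let $r_k=r$. Suppose that $T\to\infty$, $D/T\to\infty$, $n_s^{\alpha+1}/T\to\infty$ and $N/\tau^{1/(\alpha+1)}\to\lambda\in(0,\infty]$. Put $u_\lambda=\lambda^{-(\alpha+1)}/\zeta$. Then $\tau^\theta\,\mathbf E\mathcal L\to\mathcal A(\lambda)$, where*

$$
\mathcal A(\lambda)=\frac{S^2\zeta^{\theta-1}}{2\alpha}\,\mathbf E\max\{u_\lambda,W\}^\theta
=\frac{S^2\lambda^{-\alpha}}{2\alpha\zeta}+\frac{\zeta^{\theta-1}}{\alpha+1}\int_{u_\lambda}^\infty u^{\theta-1}\,\frac{S^2}2G_r(u)\,du .
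$$

*The same holds for $D=\infty$, meaning that $d_k/D$ is replaced by $p_k$ in (2).*

*Proof.* Since $0\le J-DW/\tau<1$, we have $|J/(D+1)-W/\tau|\le(1+W/\tau)/D$. Together with (6), (7) and the Cauchy–Schwarz inequality, this gives

$$
\mathbf E|\tau V-W|\le\tau\sqrt{\varepsilon/D}+(\tau+\ell)/D\to0 .
$$

Also $A\to1/\zeta$ and $\tau p_N\to u_\lambda$. The inequality $|x^\theta-y^\theta|\le|x-y|^\theta$ and Jensen's inequality now give

$$
\mathbf E\max\{\tau p_N,\tau V\}^\theta\to\mathbf E\max\{u_\lambda,W\}^\theta .
$$

Multiply (5) by $\tau^\theta$. Its right side becomes $O(\tau^{\theta-1})$, and $\tau^\theta n_s^{-\alpha}\to0$. This proves the limit, and (8) gives its second form.

For $D=\infty$, take $V=W/\tau$. Then $G_r(\tau p_k)=\mathbf P(V>p_k)$ by definition, so (5) and the rest of the argument still apply. ∎

**Corollary 2 (Compute scaling law).** *Let $C=NT$. Under the hypotheses of Corollary 1, $\mathbf E\mathcal L=\Omega(C^{-\alpha/(\alpha+2)})$. This order is attained when $N=\Theta(C^{1/(\alpha+2)})$ and $D=\Omega(T)$.*

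*Suppose further that $r_k=r$, $n_s/N\to\infty$, $D/T\to\infty$ (or $D=\infty$), and $N\sim\lambda(\eta SC)^{1/(\alpha+2)}$ with $0<\lambda<\infty$. Then*

$$
\mathbf E\mathcal L\sim\mathcal A\big(\lambda^{(\alpha+2)/(\alpha+1)}\big)\,\lambda^\theta\,(\eta SC)^{-\alpha/(\alpha+2)} .
$$

*Proof.* As in [5], a maximum is at least a weighted geometric mean:

$$
\max\{N^{-\alpha},T^{-\theta}\}\ge(N^{-\alpha})^{\frac1{\alpha+2}}(T^{-\theta})^{\frac{\alpha+1}{\alpha+2}}=C^{-\alpha/(\alpha+2)}.
$$

The two sides have the same order for the stated $N$, so Corollary 1 gives the first two claims. For the last, apply Theorem 4 with $\tau\sim\lambda^{-1}(\eta SC)^{(\alpha+1)/(\alpha+2)}$. ∎

### C.4 The constant for data

**Theorem 5 (Data scaling law).** *Let $r_k=r$ and $\tau\ge D$, and put $\rho=(S/r)^2e^{-4\tau/D}$. Then*

$$
\begin{aligned}
\mathbf E\mathcal L={}&\frac{S^2N^{-\alpha}}{2\alpha\zeta}+\frac{(S-r)^2\zeta^{\theta-1}}{2(\alpha+1)}\,\Gamma\Big(\theta,\frac D{\zeta N^{\alpha+1}}\Big)D^{-\theta}\\
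&+O\Big(S^2\big[N^{-(\alpha+1)}+D^{-1}+\rho D^{-\theta}+n_s^{-\alpha}\big]\Big).
\end{aligned}
$$

*Proof.* We have $\mathbf P(J>j)=G_r(j\tau/D)\le(S/r)^2e^{-4j\tau/D}$. Since $\tau\ge D$,

$$
\mathbf E[J\mathbf 1_{J\ge2}]\le2\sum_{j\ge1}\mathbf P(J>j)\le3\rho .
$$

By (7), $\mathbf EV\le(1+3\rho)/D$, so the right side of (5) lies within the claimed error.

The variable $Y=-\log(1-U_{(1)})$ is exponential with rate $D$ and independent of $W$. We compare $V$ with $V_0=Y\mathbf 1_{W>0}$.

- If $J=0$, both vanish.
- If $J=1$, then $V=1-e^{-Y}$, so $0\le V_0^\theta-V^\theta\le Y^{\theta-1}(Y-V)\le Y^{1+\theta}/2$.
- If $J\ge2$, then (6) and Jensen's inequality give $\mathbf E[V^\theta+V_0^\theta\mid W]\le2JD^{-\theta}$.

Hence $\mathbf E|V^\theta-V_0^\theta|\le D^{-1-\theta}+6\rho D^{-\theta}$, and we may replace $V$ by $V_0$ in the main term of (5).

The quantity $A^{1-\theta}\mathbf E\max\{AN^{-(\alpha+1)},V_0\}^\theta$ is at most $2$. Replacing $A$ by $1/\zeta$ divides it by a factor between $1$ and $A\zeta$, so by (1) this costs $O(n_s^{-\alpha})$. Finally, $\mathbf P(V_0>v)=(1-r/S)^2e^{-Dv}$, and (8) gives the stated main terms. ∎

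### C.5 Recovering the original statements

Theorem numbers in bold refer to [5]. We take $\tau\ge1$, since $T\to\infty$ in **Theorems 1–4**.

**Theorems 1–3** allow a sampling error of order at least $S^2\tau^2/D$. If $D<\tau$, this exceeds $S^2$ and the statements are vacuous. So assume $D\ge\tau$, which gives $D^{-\theta}\le\tau^{-\theta}$.

- **Theorem 1** assumes $r<r_k<S/2$, so that $\ell=O(\log(S/r))$. It asserts the main term of our Theorem 2 with error $O(S^2[N^{-\min(\alpha+1,2\alpha)}+(\log(S/r)/\tau)^\theta])$ plus the sampling error. Our Theorem 2 gives this. The source writes $\gamma=\lim N/n_s$ in the main term. As no rate of convergence is assumed, $\gamma$ must be read as $N/n_s$ in the quantitative form.
- **Theorem 2** is the bound $O(S^2(\log(S/r)/\tau)^\theta)$, plus the sampling error, when $\tau=O(N^{\alpha+1})$. It also follows from our Theorem 2, since then $N^{-\alpha}=O(\tau^{-\theta})$.
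- **Theorem 3** is the lower bound $\kappa S^2\tau^{-\theta}$, up to error terms, when $r_k<S/2$ and $n_s>N>(8\tau/\zeta)^{1/(\alpha+1)}$. Our Theorem 3 with $\bar r=S/2$ gives it without error terms.

**Theorem 4** is the case $D=n_s=\infty$ of our Theorem 4. The source replaces $Q(N)$ by its integral, which changes the loss by $O(p_N)=o(\tau^{-\theta})$ by Lemma 2.

**Theorem 5** neglects the effect of $n_s$, which we record as the term $n_s^{-\alpha}$. It allows a time error of order $S^2D\rho$, so it is vacuous when $\tau<D$. For $\tau\ge D$, both of its parts follow from our Theorem 5.

- Its parameter part has further error $O(S^2[D^{-\theta}+N^{-(\alpha+1)}])$. This follows from $\Gamma(\theta,x)\le\Gamma(\theta)$.
- Its data part assumes $D=O(N^{\alpha+1})$. It has the same main terms as ours and further error $O(S^2D^{-(2\alpha+1)/(2\alpha+2)})$. We obtain the smaller error $O(S^2/D)$.

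The summaries in **Corollaries 3 and 6** are cases of our Corollary 1. The compute laws in **Corollaries 4 and 5** are cases of our Corollary 2.
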